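# Oracle estimation of an arbitrary copula under Hölder drifts in location and scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the copula of an i.i.d. or geometrically α-mixing sequence that is observed through unknown, possibly random, time-varying locations and scales. These drifts are non-anticipating, bounded and Hölder continuous in rescaled time, with known exponent $s\in(0,1]$ and known bounds. The marginal densities are bounded by a multiple of the Cauchy density, and the copula is arbitrary. For $s>1/2$ we construct an estimator that is asymptotically equivalent in $L^2$, uniformly over all copulas, to the empirical copula of the unobserved sequence. For $s\le 1/2$ the minimax mean integrated squared error is $n^{-2s}$ up to logarithms, so the threshold is sharp. For two series, filtering each one separately and ranking the residuals has worst-case risk at least $n^{-2s/(2s+1)}$ up to logarithms, whatever the filters. Our estimator is a theoretical construction that aligns the observations anew at each resolution level.

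*Key words and phrases.* Copula, minimax estimation, oracle property, multiresolution analysis, α-mixing processes.

## 1 Introduction

The level and the volatility of a financial series move over time, and these movements distort the copula. The usual remedy is to fit an ARMA–GARCH model to each series and to work with the ranks of the residuals; see Patton (2012).

Medina, Morettin and Toloi (2020) proposed a wavelet estimator with two aims: to dispense with that fit, and to avoid assumptions on the distribution. They studied its mean integrated squared error (MISE) for stationary α-mixing data and copulas in a Besov ball. Under stationarity, and with the stationary copula as target, nothing has to be removed from the data. We ask whether the two aims can be met when the location and the scale drift in an unknown way.

Several authors have shown that residuals can replace the unobserved innovations at no asymptotic cost, which is called the oracle property. See Chen and Fan (2006) and Rémillard (2017) for parametric dynamics, and Gijbels, Omelka and Veraverbeke (2015), Portier and Segers (2018) and Neumeyer, Omelka and Hudecová (2019) for nonparametric effects of covariates. The general theorems of Neumeyer and Omelka (2023) cover two situations. Either the filter converges at rate $n^{-1/2}$ and the copula has continuous first derivatives, or the filter converges faster than $n^{-1/4}$ and the copula has suitably bounded second derivatives. Smoothness enters because the errors of the filter blur the copula.

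In this work the drifts are $s$-Hölder in rescaled time and the copula is arbitrary, possibly singular. Under assumptions (A1)–(A3) below, we prove three results.

- If $s>1/2$, the oracle property is attainable in $L^2$, uniformly over all copulas.
- If $s\le1/2$, the minimax MISE is $n^{-2s}$ up to logarithms.
- For two series and every $s\le1$, separate filtering followed by ranking misses the optimal rate by a power of $n$.

The range $s>1/2$ is the one in which the drifts can be estimated faster than $n^{-1/4}$. Thus, for the MISE, the rate condition known for twice differentiable copulas suffices for all copulas, provided that the method is changed. The nonparametric results cited above concern covariates and the supremum norm, and are not special cases of ours.

The following informal count explains the threshold. To see the details of the distribution at frequency $\omega$, the drift must be known to accuracy $1/\omega$, which amounts to $\omega^{1/s}$ numbers. Details that are strong enough to matter can themselves be used to find these numbers. The cost for the distribution function is $\omega^{-1}(\omega^{1/s}/n)^{1/2}$, which is summable over dyadic $\omega$ exactly when $s>1/2$.

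Recovering a signal from shifted noisy copies is the subject of multireference alignment (Perry et al. (2019)). We also borrow the construction of estimators from tests (Birgé (2006)), majority votes over groups (Lugosi and Mendelson (2019)) and coupling by discretization (Bradley (1983)).

Section 2 gives the model, the main theorems and the estimator. Section 3 treats separate filtering, Section 4 gives two applications and Section 5 concludes. The proofs are in the Appendix.

## 2 Multiresolution estimators

Let $d\ge2$. We observe

$$X_{t,i}=\mu_{t,i}+\sigma_{t,i}\,\varepsilon_{t,i},\qquad t=1,\dots,n,\quad i=1,\dots,d. \tag{2.1}$$

Fix $s\in(0,1]$, $R>0$ and $B\ge2$, and consider the following assumptions.

**(A1)** The vectors $\varepsilon_t$ have a common law $H$, whose marginal densities are at most $B/(1+y^2)$. The copula $C$ of $H$ is arbitrary.

**(A2)** The process $(\varepsilon_t,\mu_t,\sigma_t)$ is adapted to a filtration $(\mathcal F_t)$ such that, for $p\ge1$, $E\in\mathcal F_t$ and Borel sets $S$,
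$$|\mathbb P(E\cap\{\varepsilon_{t+p}\in S\})-\mathbb P(E)H(S)|\le Be^{-p/B}.$$

**(A3)** Almost surely, each of the sequences $x_t=\mu_{t,i}$ and $x_t=\log\sigma_{t,i}$ satisfies $|x_t|\le R$ and $|x_t-x_u|\le R(|t-u|/n)^s$.

Let $\mathcal P$ be the class of these models. Let $\mathcal P^0$ be the subclass in which the $\varepsilon_t$ are i.i.d., $\sigma\equiv1$ and $\mu$ is deterministic. The risk is
$$\mathrm{MISE}(\tilde C)=\mathbb E\|\tilde C-C\|_2^2,$$
with the norm of $L^2([0,1]^d)$. The oracle is the empirical copula of the unobserved vectors,
$$C_n(u)=\frac1n\sum_{t=1}^n\prod_{i=1}^d\mathbb I\{F_{n,i}(\varepsilon_{t,i})\le u_i\},$$
where the $F_{n,i}$ are their empirical margins.

The estimator $\hat C$ is defined in Section 2.3. It depends on $(s,R,B)$ and is a genuine copula. Throughout, $K$ and $c$ are positive constants that depend only on $(d,s,R,B)$ and may change from line to line. The sample size is larger than such a constant.

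### 2.1 Estimation for $s>1/2$

**Theorem 2.1.** *Under* (A1)–(A3) *with $1/2<s\le1$,*
$$\sup_{\mathcal P}\mathbb E\|\hat C-C_n\|_2^2\le\frac{K}{n\log^2n},\qquad \sup_{\mathcal P}\big|\mathrm{MISE}(\hat C)-\mathrm{MISE}(C_n)\big|\le\frac K{n\log n}.$$
*Moreover, $\sup_{\mathcal P}\mathrm{MISE}(\hat C)\le K/n$, while every estimator $\tilde C$ has $\sup_{\mathcal P^0}\mathrm{MISE}(\tilde C)\ge c/n$.*

**Proof.** See the Appendix. □

### 2.2 Estimation for $s\le1/2$

**Theorem 2.2.** *Under* (A1)–(A3) *with $0<s\le1/2$,*
$$c_dR^2n^{-2s}\le\inf_{\tilde C}\sup_{\mathcal P^0}\mathrm{MISE}(\tilde C)\le\sup_{\mathcal P}\mathrm{MISE}(\hat C)\le(\log n)^Kn^{-2s},$$
*where $c_d>0$ depends only on $d$.*

**Proof.** See the Appendix. □

On $\mathcal P^0$, the quantity $n\,\mathrm{MISE}(C_n)$ is bounded in terms of $d$ alone. Hence no estimator has the uniform oracle property when $s<1/2$, or when $s=1/2$ and $R$ is large.

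### 2.3 The estimation procedure

*Affine maps.* Put $D=2d$. For $\tau=(a,b)\in\mathbb R^D$, let $T_\tau$ be the time-one flow of $\dot y_i=a_i+b_iy_i$. Every coordinatewise increasing affine map equals $T_\tau$ for exactly one $\tau$. We have $T_\tau^{-1}=T_{-\tau}$ and $T_\rho T_\tau=T_{\rho\star\tau}$, where $\star$ is smooth and $\rho\star\tau=\rho+\tau+O(|\rho||\tau|)$ on bounded sets.

Define $L_1(F)=4\int_{1/4}^{1/2}F^{-1}$ and $L_2(F)=4\int_{1/2}^{3/4}F^{-1}$. For each margin $F$ of $H$, (A1) gives $|F^{-1}|\le8B$ on $[1/8,7/8]$ and $L_2-L_1\ge1/(4B)$. We may therefore standardize the $\varepsilon_{t,i}$ so that $L_1=0$ and $L_2=1$. This enlarges the constants in the assumptions and leaves the data, $C$ and $C_n$ unchanged. Then $X_t=T_{m_t}\varepsilon_t$, where, for a known $R_1$,
$$|m_t|\le R_1,\qquad|m_t-m_u|\le R_1(|t-u|/n)^s. \tag{2.2}$$

*Tuning constants.* Write $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$. Put
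$$\ell=\lfloor2\log^2n\rfloor_2,\qquad n_0=\lfloor n/\ell^3\rfloor_2,\qquad\delta=\ell^2n^{-s/(2s+1)},\qquad s'=\min(s,1/2).$$
We use the time intervals $I_1=\{1,\dots,n_0\}$ and $I_2=\{n_0+1,\dots,n_0\lfloor n/n_0\rfloor\}$, and the grid $\mathcal G=\{\tau\in n^{-2}\mathbb Z^D:|\tau|\le\ell\delta\}$.

*Resolution levels.* Map $y\in\mathbb R^d$ to the angles $\vartheta_i(y)=\pi/2+\arctan y_i$. By (A1), the angles of $\varepsilon_t$ have bounded marginal densities. For $k\in\mathbb Z^d$, put $e_k(y)=\exp\{\mathrm i\,k\cdot\vartheta(y)\}$.

A level is indexed by powers of two $\omega_1,\dots,\omega_d\in[1,n]$. As for tensor Shannon wavelets, it consists of the $k$ with $\omega_i/2<\max(1,|k_i|)\le\omega_i$ for all $i$. For a given level, set
$$\omega=\max_i\omega_i,\quad\Lambda=\prod_i\omega_i,\quad v=\frac1{\Lambda\omega},\quad M=\ell^2\omega,\quad g_k=\exp\Big(-\sum_i\frac{|k_i|}{\omega_i}\Big).$$
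In the Hilbert space $\mathcal H$ of square summable complex sequences on $\mathbb Z^d$, define
$$\Phi(y)=\big(g_ke_k(y)/\Lambda\big)_{k\in\mathbb Z^d},\qquad\theta=\mathbb E\,\Phi(\varepsilon_1).$$

Along the flow defining $T_\tau$, the $i$th angle has velocity $a_i\sin^2\vartheta_i-b_i\sin\vartheta_i\cos\vartheta_i$. In this trigonometric polynomial, replace $e^{\mathrm ir\vartheta_i}$ by the operator on $\mathcal H$ that replaces the index $k_i$ by $k_i+r$. Call the result $P_{\tau,i}$. Let $\kappa_i$ be multiplication by $k_i$ clipped to $[-\ell\omega_i,\ell\omega_i]$. Put
$$A^\circ_\tau=\mathrm i\sum_i\kappa_iP_{\tau,i},\qquad(A_\tau)_{kk'}=\frac{g_k}{g_{k'}}(A_\tau^\circ)_{kk'},\qquad U_\tau=\exp A_\tau.$$
The operator $A_\tau$ is linear in $\tau$, and $U_\tau$ imitates the action of $T_\tau$ on $\Phi$.

Let $N=\max\{(\ell M)^{1/s},\ell^{d+1}\Lambda\}$. Fix a $1/n$-net $\mathcal N$ of the set $\{z:|z_k|\le g_k/\Lambda\text{ for all }k\}$, with $\log|\mathcal N|\le N$. Such a net is obtained by keeping the coordinates with all $|k_i|\le\ell\omega_i$ and rounding them to precision $n^{-d-2}$.

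*Cells and tests.* The level is *active* if $N\le n_0/\ell^2$. In that case put
$$h=\lfloor n_0/(\ell^2N)\rfloor_2,\qquad\eta=\ell^2\sqrt v\,h^{-s'}+\ell^2\delta^2+\ell^4n^{-s}.$$
Cut $I_1$ and $I_2$ into consecutive *cells* of length $\ell^2h$. In each cell retain the multiples of $\ell$, and divide them into $\ell$ *groups* of $h$ times according to their residue modulo $\ell^2$. Within a group, relabel the times as $1,\dots,h$ and define
$$[z_t]=\sup_{w\in W}\Big\|\frac1h\sum_{t=1}^hw_tz_t\Big\|,\qquad W=\Big\{w\in\mathbb R^h:|w_t|\le1,\ |w_t-w_u|\le\Big(\frac{|t-u|}h\Big)^s\Big\}.$$

Given $\theta',\theta''\in\mathcal H$ and $\tau\in\mathcal G$, let $\Pi$ be the orthogonal projection onto the span of
$$\theta',\qquad U_\tau\theta'',\qquad A_\rho U_\tau\theta''\quad(\rho\in\mathbb R^D).$$
Its rank is at most $D+2$. For a path $m'$, we say that $(m',\theta')$ *resists* $\theta''$ on a cell, at threshold $\eta'$, if for every $\tau\in\mathcal G$ more than half of the groups satisfy
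$$\big[\Pi\{\Phi(T_{-m'_t}X_t)-\theta'\}\big]\le\eta'. \tag{2.3}$$

The estimator is computed in six steps.

1. **Pilot.** Cut $I_1$ and $I_2$ into windows of length $\lfloor n^{2s/(2s+1)}\rfloor_2$. On each window, estimate the location and the scale of each series by $L_1$ and $L_2-L_1$ of its empirical distribution. This gives a path $\tilde m$. For $r=1,2$, let $\Gamma_r$ be the set of paths on $I_r$ that satisfy (2.2) and stay within $\delta$ of $\tilde m$. Choose $m^{(0)}\in\Gamma_2$.

2. **Template.** At each active level, choose $(m^{(1)},\theta^{(1)})\in\Gamma_1\times\mathcal N$ that resists each $\theta''\in\mathcal N$, at threshold $3\eta$, on more than half of the cells of $I_1$. Let $\mathcal L=\{U_\tau\theta^{(1)}:\tau\in\mathcal G\}$.

3. **Alignment.** Choose $(m^{(2)},\theta^{(2)})\in\Gamma_2\times\mathcal L$ that resists each $\theta''\in\mathcal L$, at threshold $\ell\eta$, on every cell of $I_2$.

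4. **Coefficients.** Let $\hat\tau$ be the mean of $(-m^{(0)}_t)\star m^{(2)}_t$ over $I_2$. For $k$ in the level, put $\hat c_k=\Lambda(U_{\hat\tau}\theta^{(2)})_k/g_k$. Put $\hat c_k=0$ if $k$ belongs to no active level.

5. **Low frequencies.** If $s>1/2$, let $\gamma=(2s-1)/(4s+2)$ and $\omega_*=\lfloor n^{\gamma/4}\rfloor_2$. For $|k|_\infty\le\omega_*$, replace $\hat c_k$ by the mean of $e_k(T_{-m_t^{(0)}}X_t)$ over $I_2$.

6. **Projection.** For a law $Q$ on $[0,\pi]^d$, let $\mathcal S(Q)$ be its distribution function together with its $d$ marginal distribution functions, in the direct sum of the $L^2$ spaces. This is a linear function of the Fourier coefficients of $Q$, and it extends to $\hat c$; see (A.9). From a countable dense family of laws with continuous margins, choose $\hat Q$ minimizing $\|\mathcal S(Q)-\mathcal S(\hat c)\|$ to within $1/n$. Let $\hat C$ be the copula of $\hat Q$.

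Steps 1–3 impose closed conditions on compact finite-dimensional sets. We take the lexicographically first solution, which is measurable. If there is none, the template or the coefficients concerned are set to zero. Note that $\theta^{(1)}$ depends only on $X_1,\dots,X_{n_0}$.

## 3 Comparison with separate filtering

Let $d=2$. Call an estimator *separate* if
$$\tilde C(u_1,u_2)=\frac1n\sum_{t=1}^n\alpha_t(u_1)\beta_t(u_2),$$
where the functions $\alpha_t$ are computed from the whole first series, the $\beta_t$ from the whole second series, and all are bounded by a fixed constant.

This class contains the empirical copula of the residuals from any univariate filters, parametric or not. It also contains the linear wavelet estimator of Medina, Morettin and Toloi (2020), with a bounded compactly supported tensor scaling function, applied to the data or to such residuals.

**Theorem 3.1.** *Let $d=2$ and $0<s\le1$. For all large $n$, every separate estimator with a given bound on its factors satisfies*
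$$\sup_{\mathcal P^0}\mathrm{MISE}(\tilde C)\ge c\,n^{-2s/(2s+1)}(\log n)^{-8}.$$

**Proof.** See the Appendix. □

For Lipschitz drifts this is $n^{-2/3}$ up to logarithms, against $n^{-1}$ for $\hat C$. The copulas used in the proof have densities between $1/2$ and $3/2$, and the margins are standard normal.

## 4 Applications

### 4.1 Stochastic volatility

Suppose that each $\varepsilon_{t+1}$ is independent of $\mathcal F_t$ and that (A1) holds. Then (A2) holds, even if the volatility reacts to past innovations, and $C$ is the innovation copula.

The proofs use (A3) only path by path. If (A3) holds only on some event, the upper bounds for $\mathbb E\|\hat C-C_n\|_2^2$ and $\mathbb E\|\hat C-C\|_2^2$ remain valid with the expectations restricted to that event. For example, let $\mu=0$ and let the log-volatilities be fractional Brownian motions sampled at $t/n$. For any $s$ below their Hurst indices, the event has probability close to one when $R$ is large. Hurst indices above $1/2$ thus give the oracle property on that event.

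### 4.2 Mixing series with drifting level and scale

Let $(\varepsilon_t)$ be stationary and geometrically α-mixing, with (A1). The Gaussian VAR(1) processes simulated by Medina, Morettin and Toloi (2020) are examples. By Theorem 2.1, deterministic drifts satisfying (A3) with $s>1/2$ have no first-order cost for estimating the stationary copula.

A GARCH volatility with fixed parameters does not satisfy (A3). It has to be regarded as part of $\varepsilon_t$, and the target is then the stationary copula.

## 5 Conclusions

Under (A1)–(A3) with $s>1/2$, neither a model for the drifts nor any smoothness of the copula is needed to match the MISE of the oracle. The exponent $1/2$ cannot be lowered, and separate estimators cannot attain the optimal rate.

The estimator relies on an exhaustive search and on known $(s,R,B)$, and it is not offered as a practical algorithm. Efficient computation, adaptation to $s$ and the exact logarithmic factor in Theorem 2.2 are left open.

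## Appendix

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$, uniformly over $\mathcal P$ and over any indices involved. Polynomially many such events may be intersected.

### Auxiliary results

Partition $(0,\pi)^d$ into $n^{3d}$ equal cubes. Given all other variables, draw $\varepsilon_t^*$, independently over $t$, from $H$ conditioned on its angles lying in the cube of $\vartheta(\varepsilon_t)$. Then
$$|\vartheta(\varepsilon_t)-\vartheta(\varepsilon_t^*)|_\infty\le\pi n^{-3},\qquad\|\Phi(\varepsilon_t)-\Phi(\varepsilon_t^*)\|\le n^{-2}. \tag{A.1}$$

**Lemma A.1.** *Let $Z$ be $\mathcal F_{t_0}$-measurable and let $t_0<t_1<\dots<t_q$ have gaps at least $\ell$. The law of $(Z,\varepsilon^*_{t_1},\dots,\varepsilon^*_{t_q})$ is within total variation distance $n^{3d+1}Be^{-\ell/B}$ of $\mathrm{Law}(Z)\otimes H^{\otimes q}$. The same holds with $Z$ and $t_0$ omitted. Moreover, w.o.p.:*

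(a) *for every time interval $I$, the empirical distribution function of $(\varepsilon_t)_{t\in I}$ is uniformly within $K\ell|I|^{-1/2}$ of that of $H$;*

(b) *for each $i$, no interval of length $1/n$ contains more than $\ell^2$ of the angles $\vartheta_i(\varepsilon_t)$;*

(c) *the true path $m$, restricted to $I_r$, belongs to $\Gamma_r$ for $r=1,2$.*

**Proof.** Sum (A2) over the cubes. This shows that the joint law of the cube at time $t_r$ and any $\mathcal F_{t_{r-1}}$-measurable variable is within $n^{3d}Be^{-\ell/B}$ of the product law. Induction on $r$ gives the first claim.

For (a) and (b), split the times into residue classes modulo $\ell$. Within a class we may treat the $\varepsilon_t^*$ as i.i.d. For a class of size $q$, Hoeffding's inequality on a grid of $n^d$ points bounds the uniform deviation by $K(\ell/q)^{1/2}$ w.o.p. The number of its angles in a fixed interval of length $3/n$ exceeds $\ell$ with probability at most $K^\ell/\ell!$. Sum over the classes and use (A.1).

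For (c), put $r_n=n^{-s/(2s+1)}$. For $t,u$ in the same window,
$$|(X_{u,i}-\mu_{t,i})/\sigma_{t,i}-\varepsilon_{u,i}|\le Kr_n(1+|\varepsilon_{u,i}|).$$
The maps $y\mapsto y\pm Kr_n(1+|y|)$ are increasing, so the empirical quantiles obey the same inequality. By (a), the empirical $x$-quantile of the $\varepsilon_{u,i}$ lies between the true quantiles of orders $x\pm K\ell r_n$. Integrating over $[1/4,1/2]$ and $[1/2,3/4]$ gives $|\tilde m_t-m_t|\le K\ell r_n\le\delta$. □

When (c) holds, every $m'\in\Gamma_r$ has residuals $T_{-m'_t}X_t=T_{\Delta_t}\varepsilon_t$, where $\Delta_t=(-m'_t)\star m_t$ satisfies
$$|\Delta_t|\le K\delta,\qquad|\Delta_t-\Delta_u|\le K(|t-u|/n)^s. \tag{A.2}$$

**Lemma A.2.** *For all $\rho,\tau\in\mathbb R^D$ and $z\in\mathcal H$,*
$$\|A_\tau\|\le M|\tau|,\qquad\|A_\rho A_\tau-A_\tau A_\rho\|\le KM|\rho||\tau|,\qquad\|U_\tau\|\le e^{K\ell|\tau|}, \tag{A.3}$$
$$\mathbb E|\langle z,\Phi(\varepsilon_1)\rangle|^2\le Kv\|z\|^2,\qquad M\|\theta\|\le K\ell^2. \tag{A.4}$$
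*If $|\rho|,|\tau|\le\ell^{-2}$, then $\|U_\tau\|\le2$, $\sup_y\|\Phi(T_\tau y)-U_\tau\Phi(y)\|\le n^{-2}$, and*
$$\|U_\rho U_\tau\theta-U_{\rho+\tau}\theta\|\le K\ell^2|\rho||\tau|,\qquad\|U_\tau\theta-\theta\|\le K\ell^2|\tau|. \tag{A.5}$$

**Proof.** The $P_{\tau,i}$ are self-adjoint, commute with each other and have norm $O(|\tau|)$. Their commutator with $\kappa_{i'}$ vanishes for $i'\ne i$. For $i'=i$ it is $O(|\tau|)$, because clipping is Lipschitz. Hence $A^\circ_\tau=O(\ell\omega|\tau|)$, $A^\circ_\tau+A_\tau^{\circ*}=O(|\tau|)$, and the commutator of $A_\rho^\circ$ and $A_\tau^\circ$ is $O(\ell\omega|\rho||\tau|)$. On the nonzero entries of $P_{\tau,i}$ we have $g_k/g_{k'}=1+O(1/\omega_i)$, so $A_\tau-A_\tau^\circ=O(\ell|\tau|)$. This proves (A.3), since $\|e^A\|\le e^{\|A+A^*\|/2}$.

For (A.4), say $\omega=\omega_1$. Apply the Cauchy–Schwarz inequality in $(k_2,\dots,k_d)$, which costs a factor $K\Lambda/\omega$. Then use the bounded density of $\vartheta_1(\varepsilon_1)$ and Parseval's identity in $k_1$. The result is $K\Lambda^{-2}(\Lambda/\omega)\|z\|^2=Kv\|z\|^2$. In particular $\|\theta\|\le K\sqrt v\le K/\omega$.

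The curve $z(u)=\Phi(T_{u\tau}y)$ solves $z'=A_\tau z$, except in coordinates with some $|k_i|>\ell\omega_i$. The defect has norm at most $K\omega e^{-\ell/2}$, and Duhamel's formula gives the bound $n^{-2}$.

Finally, differentiating $e^{(1-u)(A+A')}e^{uA}e^{uA'}$ shows that $\|e^Ae^{A'}-e^{A+A'}\|\le K\|AA'-A'A\|$ whenever the three semigroups are bounded by a constant on $[0,1]$. Also $\|U_\tau\theta-\theta\|\le2\|A_\tau\theta\|$. Now (A.5) follows from (A.3) and (A.4). □

**Lemma A.3.** *Let $h\le n$ be a power of two. If $\mathbb E\|\sum_{t\in I}z_t\|^2\le a^2|I|$ for all intervals $I\subset\{1,\dots,h\}$, then $(\mathbb E[z_t]^2)^{1/2}\le Ka\ell h^{-s'}$.*

**Proof.** Expand $w\in W$ in the Haar system. Its component of order $l$ is constant on $2^l$ dyadic intervals and bounded by $2\cdot2^{-ls}$. Minkowski's inequality gives the bound $2ah^{-1/2}\sum_{l=0}^{\log_2h}2^{l(1/2-s)}$. □

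Fix an active level and put $\xi_t=\Phi(\varepsilon_t^*)-\theta$. Call a cell *good* for $(\theta',\theta'')$ if, for every $\tau\in\mathcal G$, more than half of its groups satisfy
$$[\Pi\xi_t]\le\eta\quad\text{and}\quad\sup_\rho\,[\Pi U_{\tau+\rho_t}\xi_t]\le\eta. \tag{A.6}$$
The supremum is over the sequences $(\rho_t)$ for which every coordinate of $(M\rho_t)$ belongs to $W$. By (A.1), on a good cell the pair $(m,\theta')$ resists $\theta''$ at threshold $2\eta+\|\theta'-\theta\|$.

**Lemma A.4.** *If the retained $\varepsilon_t^*$ are i.i.d., a given cell fails to be good for a given pair with probability at most $e^{-\ell}$.*

**Proof.** The Dyson expansion of $\exp(A_\tau+A_\rho)$ and (A.3) give
$$U_{\tau+\rho}=\sum_{q\ge0}\ \sum_{i_1,\dots,i_q\le D}\rho_{i_1}\cdots\rho_{i_q}V_{i_1\dots i_q},\qquad\|V_{i_1\dots i_q}\|\le2M^q/q!,$$
with operators that do not depend on $\rho$. Since $\Pi$ has bounded rank, (A.4) gives $\mathbb E\|\Pi V\xi_t\|^2\le Kv\|V\|^2$ for any fixed operator $V$. A product of $q+1$ elements of $W$ lies in $(q+1)W$. By Lemma A.3, both quantities in (A.6) therefore have mean at most
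$$K\ell\sqrt v\,h^{-s'}\sum_q(q+1)D^q/q!\le K\eta/\ell.$$
So a group violates (A.6) with probability at most $K/\ell$. The groups are independent, and the cell fails with probability at most $|\mathcal G|2^\ell(K/\ell)^{\ell/2}\le e^{-\ell}$. □

The next lemma takes the place of smoothness of the copula. It shows that a path which passes the tests cannot have blurred $\theta$ by more than a multiple of the threshold.

**Lemma A.5.** *Suppose that $m,m'\in\Gamma_r$, $\eta'\ge\eta$ and $\|\theta''-\theta\|\le\eta'$. Consider a cell of $I_r$ that is good for $(\theta',\theta'')$ and on which $(m',\theta')$ resists $\theta''$ at threshold $\eta'$. If $\bar\Delta$ is the mean of $\Delta_t$ over the cell, then*
$$\|U_{\bar\Delta}\theta-\theta'\|\le K\eta'.$$

**Proof.** Take $\tau\in\mathcal G$ within $Kn^{-2}$ of $\bar\Delta$, and a group on which both (2.3) and (A.6) hold. A cell has length at most $n/N$, and $N^{-s}\le1/(\ell M)$. By (A.2), every coordinate of $M(\Delta_t-\tau)$ thus lies in $(K/\ell)W\subset W$. Since
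$$\Phi(T_{\Delta_t}\varepsilon_t)=U_{\Delta_t}\theta+U_{\Delta_t}\xi_t+O(n^{-2}),$$
we obtain $[\Pi(U_{\Delta_t}\theta-\theta')]\le K\eta'$.

Write $\operatorname{av}$ for the mean over the group. Put $x_t=\Delta_t-\operatorname{av}\Delta$ and $\zeta=U_\tau\theta''$. The group has one time in each stretch of length $\ell^2$ of the cell, so $|\operatorname{av}\Delta-\tau|\le K(\ell^2/n)^s$. By (A.5) and the definition of $\eta$, we have $U_{\Delta_t}\theta=U_{x_t}\zeta+O(\eta')$ and $U_{\bar\Delta}\theta=\zeta+O(\eta')$. Hence
$$[\Pi(U_{x_t}\zeta-\theta')]\le K\eta', \tag{A.7}$$
and it remains to bound $\|\zeta-\theta'\|$.

Because $\|A_{x_t}\|\le1$, we can write
$$U_{x_t}\zeta=\zeta+A_{x_t}\zeta+r_t,\qquad\|r_t\|\le\|A_{x_t}^2\zeta\|.$$
Let $f_1,\dots,f_D$ be orthonormal eigenvectors of $\operatorname{av}(x_tx_t^\top)$, with eigenvalues $\lambda_i$. Put $A_i=A_{f_i}$ and $\Xi=M\sum_i\lambda_i\|A_i\zeta\|$. The Cauchy–Schwarz inequality gives
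$$\operatorname{av}\|r_t\|\le\sum_{i,j}\sqrt{\lambda_i\lambda_j}\,\|A_iA_j\zeta\|.$$
A term with $\lambda_i\le\lambda_j$ is at most $M\lambda_j\|A_j\zeta\|$. In the other terms we first exchange $A_i$ and $A_j$. By (A.3), this costs at most $KM\|\zeta\|\max_i\lambda_i$. That cost is $O(\eta')$ by (A.4), because $\|\zeta\|\le2\|\theta\|+2\eta'$ and $\lambda_i\le K\min(\delta^2,M^{-2})$. Therefore
$$\operatorname{av}\|r_t\|\le K(\Xi+\eta'). \tag{A.8}$$

Now apply (A.7) with $w_t=Mx_t\cdot f_i$. This weight lies in $(K/\ell)W$, has mean zero and satisfies $\operatorname{av}(w_tx_t)=M\lambda_if_i$. As $\Pi$ fixes $A_i\zeta$,
$$M\lambda_i\|A_i\zeta\|\le K\eta'+(K/\ell)(\Xi+\eta').$$
Summing over $i$ gives $\Xi\le K\eta'$. Finally apply (A.7) with $w\equiv1$. Since $\operatorname{av}x_t=0$ and $\Pi$ fixes $\zeta-\theta'$, (A.8) yields $\|\zeta-\theta'\|\le K\eta'$. □

To put all levels in a common position, we must pass from the cell means of $\Delta$ to its overall mean without adding up the errors. We use the theorem of Stromquist and Woodall (1985): *given $q$ nonatomic probability measures on $[0,1]$ and $\lambda\in[0,1]$, some union of at most $q$ intervals has measure $\lambda$ under all of them.*

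**Lemma A.6.** *Let $\eta'\ge\eta$. Suppose that $\tau_1,\dots,\tau_p$ are $O(\delta)$, that $M|\tau_{r+1}-\tau_r|\le1/2$, and that $\|U_{\tau_r}\theta-\theta'\|\le\eta'$ for all $r$. Then $\|U_\tau\theta-\theta'\|\le K\eta'$ for every $\tau$ in their convex hull, with $K$ independent of $p$.*

**Proof.** Put $\chi(\rho)=\|U_\rho\theta-\theta\|$. For vectors of size $O(\delta)$, (A.5) gives
$$\chi(\rho+\rho')\le\chi(\rho)+2\chi(\rho')+K\eta',\qquad\chi(\tau_r-\tau_{r'})\le K\eta'.$$
If $M|\rho|\le1/2$, the exponential series shows that $\chi(\rho)$ lies between $\frac12\|A_\rho\theta\|$ and $\frac32\|A_\rho\theta\|$. Hence $\chi(\lambda\rho)\le3\chi(\rho)$ for $\lambda\in[0,1]$. It follows that $\chi\le K\eta'$ on every chord of the polygonal line through $\tau_1,\dots,\tau_p$, a chord being the difference of any two of its points.

Let $x:[0,1]\to\mathbb R^D$ parametrize the part of this line from $\tau_1$ to $\tau_r$, piecewise linearly. Apply the Stromquist–Woodall theorem to Lebesgue measure and to the $D$ measures with densities proportional to $a+x_i'$, with $a$ large. It gives a union $E$ of at most $D+1$ intervals with $\int_Ex'=\lambda(\tau_r-\tau_1)$. So $\lambda(\tau_r-\tau_1)$ is a sum of at most $D+1$ chords.

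By Carathéodory's theorem, $\tau-\tau_1$ is then a sum of at most $(D+1)^2$ chords. Thus $\chi(\tau-\tau_1)\le K\eta'$, and (A.5) completes the proof. □

Put $\nu_k=\prod_i\max(1,|k_i|)^{-1}$ and $\|c\|_\nu^2=\sum_k\nu_k^2|c_k|^2$. Let $\tau^*$ be the mean over $I_2$ of $\Delta^{(0)}_t=(-m_t^{(0)})\star m_t$, and let
$$c_k^*=\int e_k(T_{\tau^*}y)\,dH(y).$$
The random vector $\tau^*$ is the same for all levels, and $T_{\tau^*}$ does not change the copula.

**Proposition A.7.** *W.o.p., the coefficients of Step 4 satisfy, at every level,*
$$\Big(\sum_{k\text{ in the level}}\nu_k^2|\hat c_k-c_k^*|^2\Big)^{1/2}\le\ell^K\big(n^{-s'}\omega^{s'/s-1}+\delta^2+n^{-s}\big).$$
*The frequencies outside all levels contribute at most $K/n$ to $\|\hat c-c^*\|_\nu$.*

**Proof.** Consider an active level, and let $N'\ge N$ be the number of cells in $I_1$. Suppose first that the retained $\varepsilon_t^*$ are i.i.d. By Lemma A.4, more than half of these cells are good for each pair in $\mathcal N^2$, except with probability at most
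$$e^{2N}2^{N'}e^{-\ell N'/2}\le e^{-\ell/4}.$$
By Lemma A.1, this event holds w.o.p. in the actual model. Apply the same lemmas with $Z=\theta^{(1)}$ and $t_0=n_0$. Since $|\mathcal L|$ is polynomial in $n$, w.o.p. every cell of $I_2$ is good for every pair in $\mathcal L^2$. We work on these events and on that of Lemma A.1(c).

Take $\theta^\circ\in\mathcal N$ within $1/n$ of $\theta$. The pair $(m,\theta^\circ)$ meets the requirement of Step 2, so that step has a solution. The selected pair resists $\theta^\circ$ on some cell that is good for $(\theta^{(1)},\theta^\circ)$. Lemma A.5 and (A.5) give $\|U_\tau\theta-\theta^{(1)}\|\le K\eta$ for some $\tau\in\mathcal G$. Hence $\theta^\bullet=U_{-\tau}\theta^{(1)}\in\mathcal L$ is within $K\eta$ of $\theta$.

The pair $(m,\theta^\bullet)$ meets the requirement of Step 3, and the selected pair resists $\theta^\bullet$ on every cell. Let $\Delta_t=(-m_t^{(2)})\star m_t$. Lemma A.5 applies on each cell with $\eta'=\ell\eta$, and the means of $\Delta$ over adjacent cells differ by at most $K/(\ell M)$. By Lemma A.6,
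$$\|U_{\bar\Delta}\theta-\theta^{(2)}\|\le K\ell\eta,$$
where $\bar\Delta$ is now the mean over $I_2$. We have $\Delta_t^{(0)}=\{(-m_t^{(0)})\star m_t^{(2)}\}\star\Delta_t$, so $\tau^*=\hat\tau+\bar\Delta+O(\delta^2)$. Lemma A.2 then gives
$$\Big\|U_{\hat\tau}\theta^{(2)}-\int\Phi(T_{\tau^*}y)\,dH(y)\Big\|\le K\ell\eta.$$
On the level, $g_k\ge e^{-d}$ and $\nu_k\le2^d/\Lambda$. So the error of the level is at most $K\ell\eta$.

When the other indices are fixed, $k_i\mapsto c_k^*$ are the Fourier coefficients of a bounded function, and therefore $\sum_{k_i}|c_k^*|^2\le K$. This proves the last claim of the proposition. It also bounds the error of an inactive level by $K\sqrt v$.

For both kinds of level, the error is thus at most $\ell^K\{\sqrt v\,(N/n)^{s'}+\delta^2+n^{-s}\}$. Since $\Lambda\ge\omega$ and $s'/s\ge1/2$,
$$\sqrt v\,N^{s'}\le\ell^K\,\frac{\max(\omega^{s'/s},\Lambda^{1/2})}{(\Lambda\omega)^{1/2}}\le\ell^K\omega^{s'/s-1}.\qquad\square$$

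*From coefficients to copulas.* Let $Q$ be a law on $[0,\pi]^d$, with distribution function $G$ and coefficients $c_k=\int e^{\mathrm ik\cdot x}\,dQ$. For $k_1,\dots,k_d\ge1$,
$$\int G(x)\prod_i\sin(k_ix_i)\,dx=\nu_k\int\prod_i\{\cos(k_ix_i)-(-1)^{k_i}\}\,dQ(x).$$
The last integral is a combination, with bounded weights, of the $c_{k'}$ with $k_i'\in\{0,\pm k_i\}$. The margins are treated in the same way. These formulas define $\mathcal S(c)$ linearly whenever $\|c\|_\nu<\infty$, and Parseval's identity gives
$$\|\mathcal S(c)\|\le K\|c\|_\nu. \tag{A.9}$$

Suppose that $G$ has continuous margins $G_i$ and copula $C_Q$. Let $G'=C'(G_1',\dots,G_d')$ be another distribution function, where $C'$ is a copula. Since $C'$ is Lipschitz,
$$|(C'-C_Q)(G_1(x_1),\dots,G_d(x_d))|\le|G'(x)-G(x)|+\sum_i|G_i'(x_i)-G_i(x_i)|. \tag{A.10}$$
Integrate the square against $\prod_i dG_i$ and use the definition of $\hat Q$. If the marginal densities of $Q$ are at most $b\ge1$, this yields
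$$\|\hat C-C_Q\|_2\le Kb^{d/2}\big(\|\mathcal S(Q)-\mathcal S(\hat c)\|+1/n\big). \tag{A.11}$$

### Proof of Theorem 2.1

Let $Q_n$ be the empirical law of $\vartheta(T_{\tau^*}\varepsilon_t)$, $t\in I_2$, and let $c^n$ be its coefficients. We first show that, for some $\gamma'>0$ and an event $\Omega$ that holds w.o.p.,
$$\mathbb E\big(\|\hat c-c^n\|_\nu^2\,\mathbb I_\Omega\big)\le n^{-1-\gamma'}. \tag{A.12}$$
We include in $\Omega$ the events of Lemma A.1 and Proposition A.7. Note that $\delta^2=\ell^4n^{-1/2-\gamma}$ and $n^{-s}\le n^{-1/2-\gamma}$.

*Low frequencies.* Let $|k|_\infty\le\omega_*$, and let $\dot e_k(y)$ be the gradient of $\tau\mapsto e_k(T_\tau y)$ at zero. It is bounded by $K\omega_*$, and the second derivatives near zero are bounded by $K\omega_*^2$. Since $\Delta^{(0)}_t-\tau^*$ has mean zero over $I_2$,
$$\hat c_k-c_k^n=\frac1{|I_2|}\sum_{t\in I_2}(\Delta_t^{(0)}-\tau^*)\cdot\{\dot e_k(\varepsilon_t)-\mathbb E\dot e_k(\varepsilon_1)\}+O(\omega_*^2\delta^2).$$
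Cut $I_2$ into intervals of length $n_0$. We have $\min(\delta,x^s)\le\delta^{1-1/(2s)}x^{1/2}$. So by (A.2), on each interval the coordinates of $\Delta^{(0)}_t-\tau^*$ lie in $K\delta^{1-1/(2s)}W$, where $W$ is now taken with $h=n_0$ and exponent $1/2$.

By (A2) and the covariance inequality for bounded α-mixing variables, Lemma A.3 applies to the centered terms with $a=K\omega_*$. On $\Omega$, the root mean square of $\hat c_k-c_k^n$ is therefore at most
$$K\ell\omega_*\delta^{1-1/(2s)}n_0^{-1/2}+K\omega_*^2\delta^2\le\ell^Kn^{-1/2-\gamma/2}.$$
This suffices because $\sum_k\nu_k^2<\infty$.

*High frequencies.* Restrict all sequences to $|k|_\infty>\omega_*$. There are at most $\ell^d$ levels, so Proposition A.7 gives
$$\|\hat c-c^*\|_\nu\le\ell^Kn^{-1/2}\big(\omega_*^{1/(2s)-1}+n^{-\gamma}\big).$$
The restricted vector $e(y)=(e_k(y))$ satisfies $\|e(y)\|_\nu^2\le K/\omega_*$ and $\|e(y)-e(y')\|_\nu^2\le K|\vartheta(y)-\vartheta(y')|$. In $c^n-c^*$ we may thus replace $\varepsilon_t$ by $\varepsilon_t^*$, and $\tau^*$ by a point of $\mathcal G$, at a cost $K/n$. Apply the bounded differences inequality to each grid point and each residue class modulo $\ell$, using Lemma A.1. W.o.p., this gives $\|c^n-c^*\|_\nu\le K\ell(n\omega_*)^{-1/2}$. Since $1/(2s)<1$, (A.12) follows.

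*Comparison with the oracle.* Let $Q$ be the law of $(1-1/n)Y+Y'/n$, where $Y\sim Q_n$ and $Y'$ is independent and uniform on $[0,\pi]^d$. The map $T_{\tau^*}$ is bi-Lipschitz on angles. By Lemma A.1(b), the marginal densities of $Q$ are at most $K\ell^2$, and the distribution functions of $Q$ and $Q_n$ differ by at most $K\ell^2/n$. So (A.9), (A.11) and (A.12) give
$$\mathbb E\big(\|\hat C-C_Q\|_2^2\,\mathbb I_\Omega\big)\le\ell^K(n^{-1-\gamma'}+n^{-2}).$$

By Sklar's theorem, the empirical distribution of $\varepsilon_1,\dots,\varepsilon_n$ admits a copula $C_n^\circ$. It agrees with $C_n$ on the ranges of the empirical margins, so Lemma A.1(b) gives $\|C_n-C_n^\circ\|_\infty\le d\ell^2/n$. It is also a copula of the empirical distribution of all $n$ points $\vartheta(T_{\tau^*}\varepsilon_t)$.

The times outside $I_2$ form at most two intervals, each of length at most $n_0$. By Lemma A.1(a), the distribution function of these $n$ points differs from that of $Q$ by at most $K\ell\sqrt{n_0}/n\le K(n\ell)^{-1/2}$. Then (A.10) gives $\|C_Q-C_n^\circ\|_\infty\le K(n\ell)^{-1/2}$ on $\Omega$. All the estimators are bounded, so the first assertion follows.

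Next apply (A.10) to $H$ and the empirical distribution of the $\varepsilon_t$. By (A2), each term on the right has mean square at most $K/n$. Hence $\mathrm{MISE}(C_n)\le K/n$. For i.i.d. vectors there are no ties, and this constant depends only on $d$. The Cauchy–Schwarz inequality gives the other two upper bounds.

For the lower bound, take no drift and the two densities $1$ and $1+n^{-1/2}\cos(2\pi y_1)\cos(2\pi y_2)$ on $[0,1]^d$. The two samples have bounded $\chi^2$ divergence, and the copulas are at distance $cn^{-1/2}$. Le Cam's two-point bound completes the proof. □

### Proof of Theorem 2.2

Here $s'=s$ and $\delta^2\le\ell^4n^{-s}$. Proposition A.7 gives $\|\hat c-c^*\|_\nu\le\ell^Kn^{-s}$ w.o.p. The law with coefficients $c^*$ has copula $C$ and bounded marginal densities. The upper bound follows from (A.9) and (A.11).

For the lower bound, let $\omega=\lceil n^s/R\rceil$. Let the $Y_t$ be i.i.d. with density $1+\cos(2\pi\omega y_1)\cos(2\pi y_2)$ on $[0,1]^d$. Their copula is
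$$C^{(1)}(u)=u_1\cdots u_d+\frac{\sin(2\pi\omega u_1)\sin(2\pi u_2)}{4\pi^2\omega}\,u_3\cdots u_d.$$
Let the $Z_t$ be i.i.d. uniform on $[-1/\omega,0]$, independent of the $Y_t$, and put $X_t=Y_t+(Z_t,0,\dots,0)$.

These data have two explanations. In the first, $\varepsilon_t=Y_t$ and $\mu_{t,1}=Z_t$. Every such path satisfies (A3), since $1/\omega\le Rn^{-s}$, so this is a mixture of models in $\mathcal P^0$ with copula $C^{(1)}$.

In the second, $\varepsilon_t=X_t$ and $\mu=0$, which is also a model in $\mathcal P^0$. Averaging over a full period removes the sine. Hence its copula $C^{(2)}$ equals $u_1\cdots u_d$ for $u_1\in[1/(2\omega),1-1/(2\omega)]$.

Under one of the two explanations, any estimator has risk at least $\|C^{(1)}-C^{(2)}\|_2^2/4\ge c_dR^2n^{-2s}$. □

### Proof of Theorem 3.1

In this proof, $K$ may also depend on the bound for the factors. Put
$$h=\big\lceil(n^s\log^2n)^{2/(2s+1)}\big\rceil,\qquad\omega=\sqrt h\,\log^2n.$$
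Let $\varphi$ be the standard normal density. For $a=\pm1/2$, let the $\varepsilon_t$ be i.i.d. with density
$$\varphi(y_1)\varphi(y_2)\{1+a\sin(\omega y_1)\operatorname{sgn}y_2\}.$$
Both margins are standard normal. Since $\int_{-\infty}^y\varphi(x)\sin(\omega x)\,dx=-\varphi(y)\cos(\omega y)/\omega+O(\omega^{-2})$, the two copulas satisfy $\|C_+-C_-\|_2\ge c/\omega$.

Take $\mu_{t,2}=0$ and
$$\mu_{t,1}=h^{-1/2}\sum_{r=0}^{\lceil n/h\rceil}Z_r\psi_r(t),\qquad\psi_r(t)=(1-|t/h-r|)_+,$$
where the $Z_r$ are standard normal, independent of each other and of the $\varepsilon_t$. W.o.p., $\max_r|Z_r|\le\log n$, and then (A3) holds by the choice of $h$. Separate estimators are bounded, so it suffices to bound from below the risk averaged over $Z$.

Fix $t,u_1,u_2$, and write $\alpha=\alpha_t(u_1)$ and $\beta=\beta_t(u_2)$. Expanding the product of the densities gives
$$\mathbb E_a(\alpha\beta)=\sum_{I\subset\{1,\dots,n\}}a^{|I|}\alpha_I\beta_I,$$
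where
$$\alpha_I=\mathbb E\Big(\alpha\prod_{p\in I}\sin(\omega\varepsilon_{p,1})\Big),\qquad\beta_I=\mathbb E\Big(\beta\prod_{p\in I}\operatorname{sgn}\varepsilon_{p,2}\Big).$$
These coefficients do not depend on $a$. Bessel's inequality bounds $\sum_I\alpha_I^2$ and $\sum_I\beta_I^2$. Hence the sets with $|I|>L=2\log_2n$ contribute at most $Kn^{-2}$. The sets of even size contribute equally for both signs of $a$.

Let $|I|\le L$ be odd. The matrix $\Psi=(\psi_r(p))_{p,r}$ has row sums one and column sums at most $h$. Given the first series, $Z$ is therefore Gaussian with covariance $(\mathrm{Id}+\Psi^\top\Psi/h)^{-1}\ge\mathrm{Id}/2$.

For any choice of signs, the vector $(\sum_{p\in I}\pm\psi_r(p))_r$ has at most $2L$ nonzero entries, and their sum is an odd integer. Its squared norm is thus at least $1/(2L)$. So, given the first series, $\sum_{p\in I}\pm\varepsilon_{p,1}$ is Gaussian with variance at least $1/(4hL)$. Writing the sines as exponentials, we get
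$$|\alpha_I|\le K\exp\{-\omega^2/(8hL)\}\le K\exp(-c\log^3n).$$
There are at most $(n+1)^L$ such sets, so together they contribute $O(n^{-2})$.

It follows that $\|\mathbb E_+\tilde C-\mathbb E_-\tilde C\|_\infty\le Kn^{-2}$. For one of the two signs, the integrated squared bias is then at least
$$c\,\omega^{-2}\ge c\,n^{-2s/(2s+1)}(\log n)^{-8}.\qquad\square$$
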